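\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,a4wide,url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Information-theoretic convergence of maxima of \\ high-dimensional sums with separated coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract} \noindent
We prove an entropic central limit theorem for the largest coordinate $M$ of a standardized sum of $n$ i.i.d.\ vectors in $\re^d$. The marginals are assumed to have mean zero, unit variance, uniformly exponential tails and entropy bounded below. No joint density is needed, but distinct coordinates must be at least $r\le1$ apart in $L^1$. Write $L=\log(dn)$. If $L^3(r^{-2}+\min\{r^{-8},L^4\})=o(n)$, then $M$ approaches the corresponding Gaussian maximum in entropy and in total variation, and also in relative entropy when the correlations are non-negative. In the same range, and for correlations of either sign, a weak Gumbel limit with the classical norming holds automatically in relative entropy. For fixed $r$ the resulting range $(\log d)^3=o(n)$ is optimal. The threshold $r\approx n^{-1/2}$ is optimal up to logarithms: just below it, $M$ can concentrate near a lattice while the weak approximation remains valid.
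\end{abstract}

\section{Introduction and notation}

The Central Limit Theorem holds in a much stronger sense than weak convergence. Barron \cite{barron} proved that a standardized sum of i.i.d.\ variables with finite variance converges to the Gaussian in relative entropy as soon as its entropy is finite, and rates were later found in \cite{abbn,bcg,jb}. So little needs to be assumed because convolution smooths densities.

Johnson \cite{johnson} sought a similar understanding of extreme values. He introduced the max-score $\Theta=\log(f/F)$ of a distribution function $F$ with density $f$, and used it to show that normalized maxima of i.i.d.\ variables converge to the Gumbel distribution in relative entropy, under conditions of von Mises type. Taking the maximum of $d$ independent copies merely adds $\log d$ to the max-score. This operation does not smooth, so regularity of the density far into the tail has to be assumed.

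However, the variables being maximized in statistics are often dependent, and are often sums themselves. Let $X_1,X_2,\ldots$ be i.i.d.\ centred vectors in $\re^d$ with covariance $\Sigma$, let $Z\sim N(0,\Sigma)$, and put
$$ S=\frac1{\sqrt n}\sum_{i=1}^nX_i,\qquad M=\max_{j\le d}S_j,\qquad M^*=\max_{j\le d}Z_j .$$
Chernozhukov, Chetverikov and Kato \cite{cck13} showed that $M$ and $M^*$ are close in Kolmogorov distance even when $\log d$ is a small power of $n$. Recent work \cite{cckk,lm,optimal} gives essentially parametric rates for general $\Sigma$, the optimal order for bounded summands being $(\log d)^{3/2}/\sqrt n$. Such bounds give no information about the density of $M$.

In this paper we show that Barron's hypothesis, imposed on the one-dimensional marginals alone, gives entropic convergence of $M$, provided that no two coordinates are too close. Suppose that the marginals have unit variance, exponential tails and entropy bounded below, uniformly (Condition \ref{cond:main}). Set $L=\log(dn)$ and
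\begin{equation}\label{eq:eps}
r=\min\Big\{1,\ \min_{j\ne k}\ep|X_{1j}-X_{1k}|\Big\},\qquad
\eps_1=\frac{L^3}{nr^2},\qquad \eps_2=\frac{L^3}{n}\min\{r^{-8},L^4\},
\end{equation}
with $r=1$ if $d=1$. Write $\eps=\eps_1+\eps_2$. We prove the following.
\begin{enumerate}
\item If $\eps\to0$, then the difference between the entropies of $M$ and $M^*$ tends to zero, as does their total variation distance. If the correlations are also non-negative, then $D(M\|M^*)\to0$ (Theorem \ref{thm:main}).
\item If $\eps\to0$, $d\to\infty$, and $M$ has a weak Gumbel limit under the norming used for independent Gaussians, then this limit holds in relative entropy. Here the correlations may have either sign, and no von Mises condition is needed (Corollary \ref{cor:gumbel}).
\item For $r$ bounded below, $\eps\to0$ means $(\log d)^3=o(n)$, which cannot be improved. For $\log d=O((\log n)^2)$ it is enough that $r\sqrt n/(\log n)^3\to\infty$, whereas we construct an example with $r\ge c/\sqrt{n\log n}$ and $D(M\|M^*)\to\infty$ (Theorem \ref{thm:fail}).
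\end{enumerate}

The mechanism is that the identity of the largest coordinate is usually decided before the last few summands arrive. These summands then act on $M$ by one-dimensional convolution. In Section \ref{sec:leader} we quantify this stability, and in Section \ref{sec:noise} we deduce that adding noise of size $o(L^{-1/2})$ hardly changes the entropy of $M$ when $\eps_1$ is small. In Section \ref{sec:compare} we couple $M$ and $M^*$ on that scale. In Section \ref{sec:main} we bound the max-score of $M^*$ and prove the main results, and in Section \ref{sec:sharp} we discuss sharpness. We make no attempt to compete with the rates known in Kolmogorov distance.

Entropy convergence for i.i.d.\ maxima was also studied by Ravi and Saeb \cite{ravi}, and Ma and Tian \cite{ma} found rates in relative entropy for independent Gaussians. Bobkov, Chistyakov and K\"osters \cite{bck} treated the maximum of a one-dimensional random walk. We know of no earlier relative entropy version of the theorem of \cite{cck13}.

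\begin{definition}
We write $H$ for differential entropy, $D$ for relative entropy, $I$ for mutual information, $\TV$ for total variation distance and $W_1$ for the $L^1$ Wasserstein distance. The variable $G$ is standard normal, with density $\phi$ and distribution function $\Phi$. The variable $\xi$ is logistic, with density $e^{-x}/(1+e^{-x})^2$, and is independent of everything else.
\end{definition}

\begin{condition}\label{cond:main}
There is a constant $K\ge2$ such that every $X_{1j}$ has a density, and
$$\ep X_{1j}=0,\qquad \ep X_{1j}^2=1,\qquad \ep e^{|X_{1j}|/K}\le2,\qquad H(X_{1j})\ge-K.$$
\end{condition}

We assume Condition \ref{cond:main}, $n\ge3$ and $r>0$ throughout. The positive constants $c$ and $C$ depend only on $K$ and may change from line to line. `Sufficiently small' means smaller than such a constant. Since $\eps_1,\eps_2\ge L^3/n$, smallness of either makes $L^3/n$ small.

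\begin{example}\label{ex:cos}
If all correlations between distinct coordinates are at most $\rho<1$, then $r\ge c(1-\rho)^{3/2}$. This follows by applying $\ep U^2\le(\ep|U|)^{2/3}(\ep U^4)^{1/3}$ to their differences. For instance, we can take $X_{ij}=\sqrt2\cos(2\pi jU_i)$ with $U_i$ uniform on $[0,1]$. Then $\Sigma$ is the identity, but for $d>n$ the law of $S$ is singular. Hence $D(S\|Z)=\infty$, and our results cannot be obtained by data processing from a multivariate limit theorem.
\end{example}

We will use the inequalities of Bernstein, Khintchine and Sudakov, which can be found in \cite{vershynin}. The first gives $\pr(|S_j|>x)\le2\exp(-c\min\{x^2,x\sqrt n\})$. Thus, when $L\le n$, there is a level $x_0=C\sqrt L\ge\sqrt{2L}$ such that
\begin{equation}\label{eq:tail}
\ep M^2\le CL,\qquad \ep\big[M^2;\,|M|>x_0\big]\le C/n .
\end{equation}

\section{Stability of the leading coordinate}\label{sec:leader}

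Write $T_j(t)=\sum_{i\le t}X_{ij}$ and $\mu_t=\ep\max_jT_j(t)$. The \emph{leader} $J_t$ is the smallest index attaining this maximum. By Jensen's inequality $\mu_t$ is non-decreasing. An average of $t+1$ terms is the mean of its leave-one-out averages, so the same inequality shows that $\mu_t/t$ is non-increasing.

\begin{lemma}\label{lem:leader}
If $L\le n$ and $1\le m\le n/2$, then
$$\pr(J_n\ne J_{n-m})\le\frac Cr\sqrt{\frac{mL}{n}}.$$
\end{lemma}
\begin{proof}
Add $m$ further summands, and put $A_j=T_j(n+m)-T_j(n)$. Since $T_{J_n}(n)\ge T_{J_{n-m}}(n)$,
\begin{equation}\label{eq:regret}
\max_jT_j(n+m)-T_{J_{n-m}}(n+m)\ \ge\ (A_{J_n}-A_{J_{n-m}})_+ .
\end{equation}
By \eqref{eq:tail}, the left side has expectation
$$\mu_{n+m}-\mu_{n-m}\le\frac{2m}{n-m}\,\mu_{n-m}\le Cm\sqrt{L/n}.$$
For $j\ne k$, symmetrization and Khintchine's inequality give
$$\ep(A_j-A_k)_+=\tfrac12\ep|A_j-A_k|\ge c\,\ep\Big(\sum_{i=1}^m(X_{ij}-X_{ik})^2\Big)^{1/2}\ge cr\sqrt m .$$
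The vector $A$ is independent of $(J_n,J_{n-m})$. Hence the right side of \eqref{eq:regret} has expectation at least $cr\sqrt m\,\pr(J_n\ne J_{n-m})$.
\end{proof}

For Gaussian vectors, related estimates on near-maximizers are given in \cite{ota,shen}. The next lemma is a non-Gaussian form of an integration by parts in which convexity of the maximum allows one term to be discarded (compare \cite[Section 2.1]{ck}). It does not use the separation $r$.

\begin{lemma}\label{lem:stein}
Suppose that $L^3\le n$, and that $\psi\in C^3(\re)$ satisfies $|\psi^{(k)}|\le\delta^{-k}$ for $k=1,2,3$. Then for $0\le t\le2\delta$,
$$|\ep\psi(M+t\xi)-\ep\psi(M)|\le C\Big(\delta\sqrt L+\frac1{\delta\sqrt n}\Big).$$
\end{lemma}
\begin{proof}
We claim that if $0\le g\le2$, $|g'|\le\delta^{-1}$ and $|g''|\le\delta^{-2}$, then
\begin{equation}\label{eq:stein}
\ep g'(M)\le C\big(\sqrt L+\delta^{-2}n^{-1/2}\big).
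\end{equation}
Taking $g=1\pm\delta\psi'(\cdot+a)$ then bounds the absolute second derivative of $a\mapsto\ep\psi(M+a)$ by $\delta^{-1}$ times the right side of \eqref{eq:stein}. As $\ep\xi=0$, the lemma follows from Taylor's theorem.

To prove the claim, put $M^\circ=\max_jT_j(n-1)/\sqrt n$, $V=X_{n,J_{n-1}}/\sqrt n$ and $R=M-M^\circ-V$. Then
$$V\le M-M^\circ\le X_{n,J_n}/\sqrt n,\qquad R\ge0,\qquad \ep R=\frac{\mu_n-\mu_{n-1}}{\sqrt n}\le\frac{\mu_n}{n^{3/2}}\le\frac{C\sqrt L}n .$$
Since the summands are exchangeable and $g\ge0$,
$$C\sqrt L\ge\ep[Mg(M)]=\sqrt n\,\ep[X_{n,J_n}g(M)]\ge n\,\ep[Vg(M)]\ge n\,\ep[Vg(M^\circ+V)]-\frac n\delta\,\ep[|V|R].$$
Given $X_1,\ldots,X_{n-1}$, the variable $V$ has mean zero, variance $1/n$ and third absolute moment at most $Cn^{-3/2}$. Also $\ep|M-M^\circ|\le Cn^{-1/2}$. Therefore
$$n\,\ep[Vg(M^\circ+V)]\ge\ep g'(M^\circ)-C\delta^{-2}n^{-1/2}\ge\ep g'(M)-C\delta^{-2}n^{-1/2}.$$
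For the remaining term, choose $C'$ depending on $K$ so that $\ep[V^2;\sqrt n|V|>C'\log n]\le n^{-4}$. We have $R\le2\max_j|X_{nj}|/\sqrt n$, so $\ep R^2\le CL^2/n$. Splitting according to the size of $V$ and using Cauchy--Schwarz, we obtain $n\,\ep[|V|R]\le C\sqrt{L/n}\,\log n$. Finally,
$$\delta^{-1}\sqrt{L/n}\,\log n\le\delta^{-2}n^{-1/2}+L(\log n)^2n^{-1/2}\le\delta^{-2}n^{-1/2}+C\sqrt L,$$
because $L\le n^{1/3}$. This proves \eqref{eq:stein}.
\end{proof}

\section{Entropy of the maximum under added noise}\label{sec:noise}

For an integrable random variable $U$, let $\psi_{U,\delta}$ be minus the logarithm of the density of $U+\delta\xi$. The logistic density $p$ satisfies $|p'|\le p$ and $|p''|+|p'''|\le Cp$, and these bounds survive mixing. Hence
\begin{equation}\label{eq:psi}
|\psi_{U,\delta}'|\le\delta^{-1},\qquad|\psi_{U,\delta}^{(k)}|\le C\delta^{-k}\quad(k=2,3).
\end{equation}
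Entropy is at most cross-entropy, so $H(U'+\delta\xi)\le\ep\psi_{U,\delta}(U'+\delta\xi)$, with equality when $U'=U$. As in \cite{pw}, this gives
\begin{equation}\label{eq:pw}
|H(U+\delta\xi)-H(U'+\delta\xi)|\le W_1(U,U')/\delta .
\end{equation}
It remains to control the effect of the noise, which we measure by
$$\Delta_\delta(U):=I(\xi;U+\delta\xi)=H(U+\delta\xi)-H(U)\ge0 .$$
Conditioning on a random element $\Xi$, with $(U,\Xi)$ independent of $\xi$, can only increase $\Delta_\delta$ on average. Indeed $I(\xi;U+\delta\xi)\le I(\xi;U+\delta\xi,\Xi)=I(\xi;U+\delta\xi\mid\Xi)$. Also, for $U$ of finite variance, the bound $H(U+t\xi)\le-\ep\log\phi(U+t\xi)$ gives
\begin{equation}\label{eq:gauss}
\Delta_\delta(a+sU)\le D(U\|G)+C\delta^2/s^2\qquad(a\in\re,\ s>0).
\end{equation}
We begin with a crude bound, to be used on the event that the leader changes.

\begin{lemma}\label{lem:rare}
Suppose that $L^3/n$ is sufficiently small and $\delta\le1$. Then $H(M)$ is finite, and every event $E$ of probability $\eta>0$ determined by the $X_i$ satisfies
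$$\eta\,\Delta_\delta(M\mid E)\le C(\eta L+1/n).$$
\end{lemma}
\begin{proof}
We split the marginal densities in the manner of \cite{bcg}. By Condition \ref{cond:main}, the density $p$ of $X_{1j}$ has $\int p\log_+p\le C$. So for some constant $B\ge1$, the set $\{p>B\}$ has probability at most $1/2$. We can therefore write $p=(p_0+p_1)/2$ with densities $p_0\le2B$ and $p_1\le2p$. Expanding the convolution gives $p^{*n}\le2B+2^{-n}p_1^{*n}$, and Jensen's inequality gives $\int p_1^{*n}\log_+p_1^{*n}\le C$.

Let $u$ be the density, of total mass $\eta$, of $\sqrt nM$ on $E$. It is at most the sum of the densities of the $T_j(n)$. Thus $u\le2Bd+d2^{-n}q$, where $q$ is a probability density with $\int q\log_+q\le C$. Wherever $u>4Bd$ we have $u\le2d2^{-n}q\le q/n$. Hence $\int u\log_+u\le\eta\log(4Bd)+C/n$, and
$$-\eta H(M\mid E)=\int u\log\frac u\eta+\eta\log\sqrt n\le C\eta L+\eta\log\frac1\eta+\frac Cn .$$
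Taking $E$ to be the whole space shows that $H(M)>-\infty$. By \eqref{eq:tail} and the maximum entropy property of the Gaussian, $H(M+\delta\xi\mid E)\le\frac12\log(CL/\eta)$. We conclude using $\eta\log(1/\eta)\le\eta\log n+1/n$.
\end{proof}

\begin{proposition}\label{prop:noise}
If $\eps_1$ is sufficiently small, then for every $\delta>0$,
$$H(M+\delta\xi)-H(M)\le C\big(\eps_1^{1/5}+\delta\sqrt L\big).$$
\end{proposition}
\begin{proof}
Let $m=\lceil\eps_1^{-3/5}\rceil$ and $\delta_0=m^{1/3}/\sqrt n$. Since $\eps_1\ge1/n$, we have $m\le n/2$ and $\delta_0\le1$. We consider two ranges of $\delta$.
\begin{enumerate}
\item Suppose that $\delta\le\delta_0$. Let $E=\{J_n\ne J_{n-m}\}$ and $\mathcal F=\sigma(X_1,\ldots,X_{n-m})$. Off $E$ we have $M=a+\sqrt{m/n}\,U$, where $a$ is $\mathcal F$-measurable and
$$U=\frac1{\sqrt m}\sum_{i=n-m+1}^nX_{i,J_{n-m}}.$$
We use the following result \cite[Theorem 1.2]{bcg}. If $U_1,\ldots,U_m$ are i.i.d.\ with mean zero, unit variance and $D(U_1\|G)\le D_0$, then $D(m^{-1/2}\sum_iU_i\,\|\,G)\le C(D_0)\,\ep U_1^4/m$. Thus the conditional density $p$ of $U$ given $\mathcal F$ has $D(p\|\phi)\le C/m$. By Pinsker's inequality,
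$$\int p\log_+(p/\phi)\le D(p\|\phi)+\int(\phi-p)_+\le Cm^{-1/2}.$$
Put $\theta=\pr(E^c\mid\mathcal F)$. Given $\mathcal F$ and $E^c$, the density of $U$ has the form $v/\theta$ with $v\le p$. Consequently
$$\theta\,D(v/\theta\,\|\,\phi)\le Cm^{-1/2}+\theta\log(1/\theta)\le Cm^{-1/2}+1-\theta .$$
Now condition on the element $\Xi$ which equals $(X_1,\ldots,X_{n-m})$ off $E$ and a separate symbol on $E$. Using \eqref{eq:gauss} off $E$ and Lemma \ref{lem:rare} on $E$, we find that
$$\Delta_\delta(M)\le C\Big(\frac{n\delta^2}m+\frac1{\sqrt m}+L\,\pr(E)\Big)\le C\big(m^{-1/3}+\sqrt{m\eps_1}\big)\le C\eps_1^{1/5}.$$
The second inequality follows from Lemma \ref{lem:leader}.

\item Suppose that $\delta>\delta_0$, and write $\delta=2^k\delta'$ with $\delta_0/2<\delta'\le\delta_0$. For any $t>0$, Lemma \ref{lem:stein} and \eqref{eq:psi} give
$$\Delta_{2t}(M)-\Delta_t(M)\le\ep\psi_{M,t}(M+2t\xi)-\ep\psi_{M,t}(M+t\xi)\le C\Big(t\sqrt L+\frac1{t\sqrt n}\Big).$$
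Summing over $t=\delta',2\delta',\ldots,\delta/2$ yields $\Delta_\delta(M)\le\Delta_{\delta'}(M)+C(\delta\sqrt L+m^{-1/3})$, and the first case applies to $\delta'$.\qedhere
\end{enumerate}
\end{proof}

This allows us to turn a Wasserstein approximation of $M$, Gaussian or not, into an entropic one.

\begin{theorem}\label{thm:transfer}
Assume Condition \ref{cond:main}, and that $\eps_1$ is sufficiently small. For every integrable random variable $U$ and every $\delta>0$,
$$D(M\,\|\,U+\delta\xi)\le C\Big(\eps_1^{1/5}+\delta\sqrt L+\frac1{\delta\sqrt n}\Big)+\frac{2W_1(M,U)}\delta .$$
\end{theorem}
\begin{proof}
The left side equals $\ep\psi_{U,\delta}(M)-H(M)$. By Lemma \ref{lem:stein}, we may replace $M$ by $M+\delta\xi$ in the expectation at a cost of $C(\delta\sqrt L+1/(\delta\sqrt n))$. By \eqref{eq:psi} and \eqref{eq:pw},
$$\ep\psi_{U,\delta}(M+\delta\xi)\le H(U+\delta\xi)+W_1(M,U)/\delta\le H(M+\delta\xi)+2W_1(M,U)/\delta .$$
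Now apply Proposition \ref{prop:noise}.
\end{proof}

\section{Comparison with the Gaussian maximum}\label{sec:compare}

We next need $W_1(M,M^*)=o(L^{-1/2})$, together with a comparison of lower tails. Following \cite{chatterjee,cck13}, we apply Lindeberg's method to smooth versions of the maximum. For $\beta>0$ and $z\in\re^d$, define
$$Q^+_\beta(z)=\frac1\beta\log\sum_je^{\beta z_j},\qquad Q^-_\beta(z)=2Q^+_{2\beta}(z)-Q^+_\beta(z)=\frac1\beta\log\frac{\sum_je^{2\beta z_j}}{\sum_je^{\beta z_j}}.$$
The last expression is at most $\max_jz_j$, while $Q^+_{2\beta}(z)\ge\max_jz_j$. Hence
\begin{equation}\label{eq:sandwich}
0\le\max_jz_j-Q^-_\beta(z)\le Q^+_\beta(z)-\max_jz_j\le(\log d)/\beta .
\end{equation}
Separation lets us improve on the last bound.

\begin{lemma}\label{lem:soft}
There is an absolute constant $c_0\in(0,1]$ such that, if $\kappa=c_0\max\{r^2,1/L\}$, $\lambda\ge2\sqrt L$ and $\beta=\lambda/\kappa$, then
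$$\ep\exp\big(\lambda(Q^+_\beta(Z)-M^*)\big)\le C .$$
\end{lemma}
\begin{proof}
If $r^2\le1/L$ this follows from \eqref{eq:sandwich}, so assume that $\kappa=c_0r^2$. Let $\nu(s)$ be the number of $j$ with $Z_j\ge M^*-s$. We claim that
\begin{equation}\label{eq:count}
\ep\,\nu(s)^\kappa\le2e^{s\sqrt L}\qquad(s>0).
\end{equation}
This is clear for $s\ge\sqrt L$. Otherwise put $\theta=(s/\sqrt L)^{1/2}<1$.

We use the rotation argument of Maurey and Pisier \cite{pisier}. Let $Z(t)=Z\cos t+Z'\sin t$, where $Z'$ is an independent copy of $Z$. The derivative of $Z(t)$ is independent of $Z(t)$, so its coordinate at the maximizing index is standard normal. Thus $(\max_jZ_j(\theta)-M^*)/\theta$ is an average, over $t\in[0,\theta]$, of standard normal variables. By Jensen's inequality, its conditional expectation $U$ given $Z$ satisfies $\ep e^{U^2/4}\le\sqrt2$.

Since $\ep(Z'_j-Z'_k)^2\ge r^2$ for $j\ne k$, Sudakov's inequality applied to the indices counted by $\nu(s)$ gives
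$$M^*+\theta U\ge(M^*-s)\cos\theta+cr\sin\theta\,\sqrt{\log\nu(s)} .$$
As $s^2/\theta^2=s\sqrt L$, it follows for small enough $c_0$ that
$$\kappa\log\nu(s)\le\tfrac18\big(U^2+s\sqrt L+\theta^2(M^*)^2\big).$$
Moreover $\ep e^{\theta^2(M^*)^2/4}\le(\sqrt2d)^{\theta^2}\le e^{s\sqrt L}$. Cauchy--Schwarz now proves \eqref{eq:count}.

Group the coordinates by their distance from the maximum. Since $\kappa\le1$,
$$e^{\lambda(Q^+_\beta(Z)-M^*)}=\Big(\sum_je^{-\beta(M^*-Z_j)}\Big)^\kappa\le\sum_{k\ge0}e^{-k}\,\nu\Big(\frac{k+1}\lambda\Big)^\kappa .$$
By \eqref{eq:count}, the expectation is at most $\sum_k2e^{-k}e^{(k+1)/2}$.
\end{proof}

From now on we fix $\kappa$ as in Lemma \ref{lem:soft}, and take $\lambda=\kappa^{2/3}n^{1/6}$ and $\beta=\lambda/\kappa$. Then
\begin{equation}\label{eq:param}
\lambda\le\beta,\qquad\lambda\beta^2=\sqrt n,\qquad\frac{\sqrt L}\lambda\le C\eps_2^{1/6},\qquad\frac{\beta L}{\sqrt n}\le\frac L{\lambda^2}\le C\eps_2^{1/3}.
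\end{equation}

\begin{proposition}\label{prop:compare}
Suppose that $\eps_2$ is sufficiently small.
\begin{enumerate}
\item We have $W_1(M,M^*)\le C/\lambda\le C\eps_2^{1/6}/\sqrt L$.
\item If $h>0$ is non-increasing and $\log h$ is $(\lambda/2)$-Lipschitz, then $\ep h(M)\le C\big(\ep h(M^*)^2\big)^{1/2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $Q$ be either of $Q^\pm_\beta$. Suppose that $h>0$, that $\log h$ is $(\lambda/2)$-Lipschitz, and that $|g^{(k)}|\le C\lambda^kh$ for $k=1,2,3$. We first show that for every $z\in\re^d$,
\begin{equation}\label{eq:swap}
\big|\ep g\big(Q(z+X_1/\sqrt n)\big)-\ep g\big(Q(z+Z/\sqrt n)\big)\big|\le C\,h(Q(z))/n .
\end{equation}

The $k$th derivative of $t\mapsto Q^+_\beta(z+tx)$ is $\beta^{k-1}$ times the $k$th cumulant of $x_j$ under weights proportional to $e^{\beta(z_j+tx_j)}$. Let $\pi$ be the average of the probability vectors proportional to $(e^{\beta z_j})$ and $(e^{2\beta z_j})$. For $t\in[0,1]$ and $k\le3$, we obtain
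$$\Big|\frac{d^k}{dt^k}Q(z+tx)\Big|\le C\beta^{k-1}e^{4\beta\|x\|_\infty}\sum_j\pi_j|x_j|^k .$$
The function $Q$ is $3$-Lipschitz for $\|\cdot\|_\infty$. The chain rule and H\"older's inequality therefore bound the third derivative of $g(Q(z+tx))$ by
$$C\lambda\beta^2\,h(Q(z))\,e^{15\beta\|x\|_\infty}\sum_j\pi_j|x_j|^3 .$$
For $0\le a\le1$ we have $\ep e^{a\|X_1\|_\infty/K}\le(2d)^a$. So \eqref{eq:param} and Cauchy--Schwarz give $\ep[|X_{1j}|^3e^{15\beta\|X_1\|_\infty/\sqrt n}]\le C$, and the same holds for $Z$. The first two moments of $X_1$ and $Z$ agree, and $\lambda\beta^2n^{-3/2}=1/n$. Hence \eqref{eq:swap} follows from Taylor's theorem.

Fix a smooth probability density supported on $[-1,1]$, and let $\omega$ be its rescaling to $[-1/\lambda,1/\lambda]$.
\begin{enumerate}
\item If $u$ is $1$-Lipschitz, then $g=u*\omega$ is within $1/\lambda$ of $u$, and \eqref{eq:swap} applies with $h\equiv1/\lambda$. Replacing the $n$ summands one at a time gives $W_1(Q(S),Q(Z))\le C/\lambda$. By \eqref{eq:sandwich} and Lemma \ref{lem:soft},
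$$\ep\big(Q^+_\beta(S)-M\big)\le\ep(Q^+_\beta-Q^-_\beta)(S)\le\ep(Q^+_\beta-Q^-_\beta)(Z)+C/\lambda\le C/\lambda .$$
Now use the triangle inequality along $M$, $Q^+_\beta(S)$, $Q^+_\beta(Z)$, $M^*$.

\item Take $g=h*\omega$, so that $ch\le g\le Ch$. By Jensen's inequality and \eqref{eq:param},
$$\ep g\big(Q(z+Z/\sqrt n)\big)\ge c\,h(Q(z))\exp\big(-2\lambda\,\ep\|Z\|_\infty/\sqrt n\big)\ge c\,h(Q(z)).$$
Thus \eqref{eq:swap} shows that replacing one Gaussian summand by a copy of $X_1$ multiplies the expectation of $g\circ Q$ by at most $1+C/n$. Using \eqref{eq:sandwich}, we deduce that
$$\ep h(M)\le\ep h(Q^-_\beta(S))\le C\,\ep h(Q^-_\beta(Z))\le C\,\ep\big[h(M^*)e^{\lambda(Q^+_\beta(Z)-M^*)/2}\big].$$
Cauchy--Schwarz and Lemma \ref{lem:soft} complete the proof.\qedhere
\end{enumerate}
\end{proof}

\section{Max-score function and convergence in relative entropy}\label{sec:main}

Let $F$ be the distribution function of $M^*$, and put $w=-\log F$. Conditioning on each coordinate in turn shows that $M^*$ has the right-continuous density $f=\sum_jf_j$, where
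\begin{equation}\label{eq:density}
f_j(x)=\phi(x)\,\pr\big(Z_k-\Sigma_{jk}Z_j\le(1-\Sigma_{jk})x\ \text{ for all }k\ne j\big).
\end{equation}
As in \cite{johnson}, we write $-\log f=w-\Theta$, where $\Theta=\log(f/F)$ is the max-score. The first two parts of the next lemma are known. The third says that, for non-negative correlations, the effective number $\log F(x)/\log\Phi(x)$ of independent coordinates increases with the level $x$.

\begin{lemma}\label{lem:score}\mbox{}
\begin{enumerate}
\item On $\{F>0\}$, the function $w$ is convex and $\Theta$ is non-increasing.
\item The ratio $f/\phi$ is non-decreasing.
\item If $\Sigma_{jk}\ge0$ for all $j,k$, then $0<w<\infty$ everywhere, and
$$e^{\Theta(x)}\le\frac{\phi(x)}{\Phi(x)\log(1/\Phi(x))}\,w(x)\le C(1+x_+)\,w(x).$$
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from log-concavity of Gaussian measure \cite{prekopa}, since $-e^\Theta$ is the right derivative of $w$. Part 2, observed in \cite{cck15}, is immediate from \eqref{eq:density}.

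For part 3 we use the Brownian representation of entropy (see \cite{lehec}) and share its cost among the constraints, in the spirit of the satisfiability coding lemma \cite{ppz}. Slepian's inequality gives $\Phi^d\le F\le\Phi$. The first bound asserts that $\log F/\log\Phi$ is non-decreasing, a property preserved under limits. Replacing $\Sigma$ by $(1-a)\Sigma+a\,{\rm Id}$, we may therefore assume that it is non-singular.

Fix $x$. Let $B$ be a Brownian motion with covariance $\Sigma$. For $t<1$ put $s=\sqrt{1-t}$ and
$$u(t,z)=\pr(z_k+sZ_k\le x\ \text{ for all }k).$$
Then $u(t,B(t))$ is a bounded martingale which starts at $F(x)$ and ends in $\{0,1\}$. It\^o's formula for $u\log u$, with localization and monotone convergence, gives
\begin{equation}\label{eq:ito}
F(x)w(x)=\frac12\int_0^1\sum_j\ep\Big[(-\partial_ju)\,\frac{-(\Sigma\nabla u)_j}{u}\,(t,B(t))\Big]dt .
\end{equation}
Here $-\partial_ju\ge0$. Gaussian integration by parts shows that
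$$\frac{(\Sigma\nabla u)_j}u(t,z)=\frac1s\,\ep\big[Z_j\mid z_k+sZ_k\le x\ \text{ for all }k\big].$$
Under this conditioning, the density of $Z_j$ is proportional to $\phi(y)1\{y\le(x-z_j)/s\}$ times the probability of the other constraints given $Z_j=y$. That probability is non-increasing in $y$, because $\Sigma_{jk}\ge0$. So the conditional mean is at most that of the truncated normal, which means that
$$\frac{-(\Sigma\nabla u)_j}u(t,z)\ge q(t,z_j):=\frac1s\,\frac{\phi((x-z_j)/s)}{\Phi((x-z_j)/s)} .$$
Next, $-\partial_ju(t,z)$ is the conditional density at $x$ of $B_j(1)$, given $B(t)=z$, on the event that all other coordinates of $B(1)$ are at most $x$. Since $B_j(t)-tB_j(1)$ is independent of $B(1)$,
$$\ep\big[-\partial_ju(t,B(t))\,q(t,B_j(t))\big]=f_j(x)\,\ep\,q\big(t,\,tx+\sqrt{t(1-t)}\,G\big).$$
Substituting in \eqref{eq:ito} gives $F(x)w(x)\ge A(x)f(x)$, where $A(x)$ does not depend on $d$ or $\Sigma$. For $d=1$ every step is an equality, so $A=\Phi\log(1/\Phi)/\phi$. This proves the first bound. The second holds because $1/A(x)\to0$ as $x\to-\infty$, and $1/A(x)\sim x$ as $x\to\infty$.
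\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Assume Condition \ref{cond:main}, and let $\eps=\eps_1+\eps_2$ be given by \eqref{eq:eps}. There are constants $c,C>0$, depending only on $K$, such that the following hold whenever $\eps\le c$.
\begin{enumerate}
\item For correlations of either sign, with $\delta=\eps^{1/12}/\sqrt L$,
$$D(M\,\|\,M^*+\delta\xi)\le C\eps^{1/12},\qquad|H(M)-H(M^*)|\le C\eps^{1/12},\qquad\TV(M,M^*)\le C\eps^{1/24}.$$
\item If $\Sigma_{jk}\ge0$ for all $j,k$, then
$$D(M\|M^*)\le C\eps^{1/12}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
1. Proposition \ref{prop:compare} gives $W_1(M,M^*)/\delta\le C\eps^{1/12}$, and we have $1/(\delta\sqrt n)\le\eps^{5/12}$. The first bound therefore follows from Theorem \ref{thm:transfer}.

The variable $M^*$ is the special case of $M$ with $N(0,\Sigma)$ summands. These satisfy Condition \ref{cond:main} and have separation at least $\sqrt{2/\pi}\,r$. So Theorem \ref{thm:transfer} also gives $D(M^*\|M^*+\delta\xi)\le C\eps^{1/12}$, and two applications of Pinsker's inequality prove the third bound. For the second, \eqref{eq:pw} gives
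$$|H(M)-H(M^*)|\le\Delta_\delta(M)+\Delta_\delta(M^*)+W_1(M,M^*)/\delta,$$
and we apply Proposition \ref{prop:noise} to both maxima.

2. Put $\psi=-\log f$. Since
$$D(M\|M^*)=\big(\ep\psi(M)-\ep\psi(M^*)\big)+\big(H(M^*)-H(M)\big),$$
only the first bracket remains to be bounded. For $y\ge x$, part 2 of Lemma \ref{lem:score} gives $\psi(y)-\psi(x)\le(y^2-x^2)/2$. For $y\le x$, part 1 gives $\psi(y)-\psi(x)\le w(y)-w(x)$. Couple the maxima so that $\sqrt L\,\ep|M-M^*|\le C\eps^{1/6}$. Then
\begin{equation}\label{eq:cross}
\ep\psi(M)-\ep\psi(M^*)\le\tfrac12\ep\big(M^2-(M^*)^2\big)_++\ep\big(w(M)-w(M^*)\big)_+ .
\end{equation}
By \eqref{eq:tail}, the first term is at most $x_0\,\ep|M-M^*|+C/n\le C\eps^{1/6}$.

For the second term, let $h(x)=w(\min\{x,x_0\})$. A union bound gives $1-F(x_0)\le1/n$, so $0\le h-w\le C/n$. By part 3 of Lemma \ref{lem:score}, $\log h$ is $C\sqrt L$-Lipschitz. Hence
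$$\big(w(M)-w(M^*)\big)_+\le h(M)\min\{1,C\sqrt L\,|M-M^*|\}+C/n .$$
By \eqref{eq:param}, we may apply Proposition \ref{prop:compare} to $h^2$. As $w(M^*)$ is standard exponential, this gives $\ep h(M)^2\le C(\ep h(M^*)^4)^{1/2}\le C$. By Cauchy--Schwarz, the second term of \eqref{eq:cross} is at most $C(\sqrt L\,\ep|M-M^*|)^{1/2}+C/n\le C\eps^{1/12}$.
\end{proof}

When the limit is Gumbel, no assumption on the signs of the correlations is needed.

\begin{corollary}\label{cor:gumbel}
Let $d$ and the law of $X_1$ depend on $n$. Suppose that Condition \ref{cond:main} holds with fixed $K$, that $d\to\infty$, and that $\eps\to0$. Define $b$ by $1-\Phi(b)=1/d$, and put $N=b(M-b)$. If $N$ converges in distribution to a standard Gumbel variable $Y$, then
$$\lim_{n\to\infty}D(N\|Y)=0 .$$
In particular, under Condition \ref{cond:main} this conclusion holds if $d\to\infty$, $(\log d)^3=o(n)$, and $|\Sigma_{jk}|\le\rho_{|j-k|}$ for $j\ne k$, where $\rho_l<1$ is a fixed sequence with $\rho_l\log l\to0$.
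\end{corollary}
\begin{proof}
Let $N^*=b(M^*-b)$. Since $b\le\sqrt{2L}$, we have $W_1(N,N^*)\to0$, so $N^*$ also converges weakly to $Y$. Theorem \ref{thm:main} gives $H(N)-H(N^*)\to0$. As in \cite{johnson}, we treat separately the terms of
$$D(N\|Y)=-H(N)+\ep N+\ep e^{-N}.$$
Recall that $\ep Y=\gamma$ and $H(Y)=1+\gamma$, where $\gamma$ is Euler's constant.
\begin{enumerate}
\item The convex functions $w_n(x)=-\log\pr(N^*\le x)$ converge pointwise to $e^{-x}$, so their right derivatives converge too. Hence the density $p_n$ of $N^*$ converges pointwise to that of $Y$. We have $f\le d\phi$ by \eqref{eq:density}, and $f\le\phi/(1-\Phi)$ by integrating part 2 of Lemma \ref{lem:score}. Using the first bound above $b$ and the second below $b$ gives $f\le\phi(b)/(1-\Phi(b))$. Thus $p_n\le2$ for large $n$. Fatou's lemma applied to $p_n\log(2/p_n)$ yields $\liminf H(N^*)\ge1+\gamma$.
\item For large $n$ we have $w_n(-3)-w_n(-2)\ge5$. By convexity, $\pr(N^*\le x)\le e^{5(x+3)}$ for $x\le-3$. For $x\ge0$, a union bound gives $\pr(N^*>x)\le e^{-x}$. Hence $\ep N^*\to\gamma$, and so $\ep N\to\gamma$.
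\item The same lower tail estimate shows that $\ep e^{-4N^*}$ is bounded. By Proposition \ref{prop:compare} with $h(x)=e^{-2b(x-b)}$, so is $\ep e^{-2N}$. Uniform integrability gives $\ep e^{-N}\to\ep e^{-Y}=1$.
\end{enumerate}
Thus $\limsup D(N\|Y)\le-(1+\gamma)+\gamma+1=0$.

In the special case, $r$ is bounded below by Example \ref{ex:cos}, so $\eps\to0$. Berman's theorem (see \cite[Chapters 4 and 6]{llr}) states that $N^*$ converges weakly to $Y$ under the given condition on $\Sigma$. Since $W_1(N,N^*)\to0$, so does $N$.
\end{proof}

For instance, the largest of the empirical Fourier coefficients in Example \ref{ex:cos}, normalized in this way, converges to the Gumbel distribution in relative entropy whenever $d\to\infty$ and $(\log d)^3=o(n)$.

\section{Sharpness of the conditions}\label{sec:sharp}

The restriction on the dimension is known to be necessary even for weak approximation (compare \cite{fk}).

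\begin{example}
Let the coordinates be independent centred standard exponentials, so that $r=1$. Choose $d$ so that $b^3/\sqrt n\to a\in(0,\infty)$, which makes $(\log d)^3/n$ converge to $a^2/8$. Cram\'er's moderate deviation theorem \cite[Chapter VIII]{petrov} gives $d\,\pr(S_1>b+x/b)\to e^{-x+a/3}$. Hence $N$ converges weakly to $Y+a/3$, whereas $N^*$ converges weakly to $Y$.
\end{example}

The restriction on $r$ has no counterpart in the weak theory. We now show that nearly equal coordinates can cooperate to round the maximum to a lattice.

\begin{theorem}\label{thm:fail}
There are absolute constants $K,c,C$ such that, for every large $n$, some random vector $X_1$ with non-negative correlations satisfies Condition \ref{cond:main} and
$$\log d\le C(\log n)^2,\qquad r\ge\frac c{\sqrt{n\log n}},\qquad\TV(M,M^*)\ge\frac34,\qquad D(M\|M^*)\ge\frac13\log n .$$
Nevertheless, $\sqrt L\,W_1(M,M^*)\to0$.
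\end{theorem}
\begin{proof}
Let $k=\lceil24\log n\rceil$ and $\sigma=n^{-3}$. Take the following independent variables: a uniform sign $V_0$, a uniform vector $V\in\{-1,1\}^k$, a standard normal $G$, and a symmetric $\chi\in\{-1,0,1\}$ with $\pr(\chi\ne0)=n^{-2}$. The coordinates of $X_1$ will be
\begin{equation}\label{eq:coord}
X_{1t}=\frac{V_0+c_t\ip{u_t}{V}+a_t\chi+\sigma G}{\sqrt{2+\sigma^2}},\qquad c_t=\sqrt{1-a_t^2n^{-2}},\qquad t\in\mathcal A .
\end{equation}
Here $u_t$ is a unit vector, $a_t\in[0,1]$, and $\mathcal A$ is a set of possible values of the sum $T$ of the $n$ copies of $V$. For any such choices, the coordinates are centred, have unit variance and non-negative correlations, and are uniformly sub-Gaussian. Also $d\le(n+1)^k$. We make the choices in three steps, and then identify the maximum.

\medskip\noindent\emph{Step 1: separated directions.} With probability tending to one, $t=T$ has the following properties.
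\begin{enumerate}
\item[(a)] $0.95\le|t|/\sqrt{nk}\le1.05$.
\item[(b)] At least $k/10$ coordinates satisfy $\sqrt n/2\le|t_i|\le\sqrt n$.
\item[(c)] Whenever $n^{-1/2}\le|\alpha|\le1/2$, some $\alpha t_i$ is more than $1/20$ away from $2\ZZ$.
\end{enumerate}
Properties (a) and (b) follow from Chebyshev's inequality and the Central Limit Theorem. Property (c) is a least common denominator condition of the kind used in \cite{rv}. For fixed $\alpha$ in the given range, $\ep\cos(\pi\alpha T_i)=\cos^n(\pi\alpha)\le e^{-\pi^2/2}$. Markov's inequality for $1+\cos(\pi\alpha T_i)$ shows that $\alpha T_i$ is within $1/10$ of $2\ZZ$ with probability at most $0.6$. Since $|T_i|\le n$, a union bound over a $1/(20n)$-net of values of $\alpha$ shows that (c) fails with probability at most $Cn(0.6)^k$.

We claim that distinct values $t,t'$ satisfying (a)--(c) have
\begin{equation}\label{eq:angle}
\big|t/|t|-t'/|t'|\big|\ge\theta:=\frac1{25\sqrt{nk}} .
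\end{equation}
Otherwise put $\alpha=|t'|/|t|-1$. By (a), we have $|\alpha|\le1/2$ and $|t'-t-\alpha t|<1/20$. As $t'-t\in2\ZZ^k$, property (c) forces $|\alpha|<n^{-1/2}$. The coordinates in (b) then satisfy $|t_i'-t_i|<2$, so $t'_i=t_i$ for these. It follows that $\alpha^2nk/40\le1/400$, and so $|\alpha t|<1/2$. But then $|t'-t|<1$, a contradiction.

\medskip\noindent\emph{Step 2: marginal entropies.} Let $\tau=10^{-3}$, and let $\zeta\sim N(0,\tau^2k^{-1}{\rm Id})$ be independent of $T$. Write $\varphi$ for the $N(0,2\sigma^2)$ density and $V'$ for an independent copy of $V$. For $y\in\re^k$, define
$$\Gamma(y)=\ep\,\varphi\Big(\frac{\ip{y}{V-V'}}{4\sqrt{nk}}\Big).$$
Fix $v\in\{-1,0,1\}^k$ with at least $k/4$ non-zero entries. Then $\ip{T}{v}$ is integer valued with atoms of mass at most $C/\sqrt{nk}$, while $\ip{\zeta}{v}$ is Gaussian with variance in $[\tau^2/4,\tau^2]$. So $\ip{T+\zeta}{v}/\sqrt{nk}$ has density at most $C$. By Hoeffding's inequality, $(V-V')/2$ has fewer than $k/4$ non-zero entries with probability at most $e^{-k/8}\le\sigma$. Since $\varphi\le1/\sigma$, we conclude that $\ep\Gamma(T+\zeta)\le C$.

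By Markov's inequality and Fubini's theorem, we can now fix a value of $\zeta$ with $|\zeta|\le2\tau$, and an absolute constant $C'$, such that
$$\mathcal A=\{t:\ t\text{ satisfies (a)--(c) and }\Gamma(t+\zeta)\le C'\}$$
has $\pr(T\in\mathcal A)\ge0.9$. Put $u_t=(t+\zeta)/|t+\zeta|$, so that $|u_t-t/|t||\le2|\zeta|/|t|\le\theta/8$.

We have $c_t\ge1/2$ and $|t+\zeta|\le2\sqrt{nk}$. Hence the density $p$ of $c_t\ip{u_t}{V}+\sigma G$ satisfies
$$\int p^2=\ep\,\varphi\big(c_t\ip{u_t}{V-V'}\big)\le\Gamma(t+\zeta)\le C' .$$
By Jensen's inequality, its entropy is at least $-\log C'$. Adding independent variables does not decrease entropy, so \eqref{eq:coord} satisfies Condition \ref{cond:main} with an absolute constant $K$. For $t\ne t'$, Jensen's and Khintchine's inequalities and \eqref{eq:angle} give
$$\ep|X_{1t}-X_{1t'}|\ge c\,|c_tu_t-c_{t'}u_{t'}|\ge c\,(3\theta/4-2n^{-2}),$$
which is the required bound on $r$.

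\medskip\noindent\emph{Step 3: rounding.} As $a_t$ ranges over $[0,1]$, the number $c_t$ covers an interval of length at least $n^{-2}/2$. Since $\ip{u_t}{t}\ge2$, we can choose $a_t$ so that $c_t\ip{u_t}{t}\in n^{-2}\ZZ$.

\medskip\noindent\emph{Step 4: the maximum.} Suppose that $T=t\in\mathcal A$ and that all $n$ copies of $\chi$ vanish. For $t'\ne t$ we have $|u_{t'}-t/|t||\ge7\theta/8$, and so for large $n$,
$$c_{t'}\ip{u_{t'}}{t}\le|t|\Big(1-\frac{49\theta^2}{128}\Big)<|t|\Big(1-\frac{\theta^2}{128}-n^{-2}\Big)\le c_t\ip{u_t}{t}.$$
Thus $t$ is the leader. By Step 3, $\sqrt{2+\sigma^2}\,M-\sigma\widetilde G\in n^{-5/2}\ZZ$, where $\widetilde G$ is the standardized sum of the copies of $G$. Therefore the set
$$\mathcal B=\big\{x:\ {\rm dist}\big(\sqrt{2+\sigma^2}\,x,\ n^{-5/2}\ZZ\big)\le3\sigma\big\}$$
has $\pr(M\in\mathcal B)\ge0.9-1/n-\pr(|G|>3)\ge0.8$.

On the other hand, $Z$ is obtained from \eqref{eq:coord} by replacing $V_0$, $V$ and $\chi$ with Gaussians. The term $V_0$ is common to all coordinates, so $\sqrt{2+\sigma^2}\,M^*$ is a standard normal variable plus an independent one. Hence $\pr(M^*\in\mathcal B)\le C\sigma n^{5/2}=Cn^{-1/2}$. This gives the total variation bound, and data processing gives $D(M\|M^*)\ge0.4\log n-C$. The last assertion follows from Proposition \ref{prop:compare}, since $\eps_2\le L^7/n\to0$.
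\end{proof}

Thus, for separated coordinates with exponential tails, an entropy bound on each marginal can take the place of both joint smoothness and von Mises conditions. Several questions remain open. We do not know whether the sign condition in part 2 of Theorem \ref{thm:main} is needed, or whether $\eps_1\to0$ alone suffices for that theorem. The exponent $1/12$ is unlikely to be optimal, and for fixed $r$ it would be interesting to decide whether $D(M\|M^*)=O(L^3/n)$.

\end{document}
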